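\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\nI}[1]{\Vert #1\Vert_{I}}
\newcommand{\nw}[2]{\Vert #1\Vert_{(#2)}}
\newcommand{\ovl}{\overline l}
\newcommand{\lh}{\overline l_h}
\newcommand{\lth}{\overline l_{\tau h}}
\newcommand{\tl}{\widetilde l_{\tau h}}
\newcommand{\tS}{\widetilde S}
\newcommand{\ty}{\widetilde y}
\newcommand{\tz}{\widetilde z}
\newcommand{\tj}{\widetilde\jmath}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Penalty-robust estimates for a linear PDE-ODE system]
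{Penalty-robust a priori error estimates for the optimal control of a coupled linear PDE-ODE system with nonsmooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the space-time Galerkin approximation of a tracking problem for a linear damage model, in which a penalty parameter couples an elliptic PDE to an ODE. For convex polytopes and quasi-uniform meshes, Holtmannsp\"otter, R\"osch and Vexler proved the order $\tau+h^2$ for the control. Their bound needs $H^2$-regularity of the initial value and of the desired state for the ODE. We show that square integrability of these data suffices, that the constant is independent of the penalty parameter and the time horizon, and that time-independent convex control constraints containing zero can be added. The only further error term is the temporal oscillation of the other desired state, and a modification of the scheme removes it. The dependence on all parameters is explicit. Each term is attained if the meshes are fine enough and the Tikhonov parameter is below an explicit bound. We also obtain any temporal order on graded grids, for unconstrained problems with desired states that are smooth in time, and maximum norm estimates with a logarithmic factor, for bounded data and box constraints. Both are uniform in the penalty parameter.
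\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the discretization error for the optimal control problem
\begin{equation}\label{eq:ocp}
\min_{l\in\Uad}\ J(\varphi,d,l)=\frac12\nI{\varphi-\varphi_d}^2+\frac12\nI{d-d_d}^2+\frac\nu2\nI{l}^2,
\end{equation}
where $\nI{\cdot}$ is the norm of $L^2(I\times\Omega)$, $I=(0,T)$, and the states are determined by
\begin{equation}\label{eq:state}
\begin{aligned}
-\alpha\Delta\varphi+\beta\varphi&=\beta d+l&&\text{in }I\times\Omega,&\qquad \varphi&=0&&\text{on }I\times\partial\Omega,\\
\delta\,\partial_td&=\beta(\varphi-d)&&\text{in }I\times\Omega,& d(0)&=d_0&&\text{in }\Omega.
\end{aligned}
\end{equation}
The system is a linear version of the gradient enhanced damage model of \cite{DH}, in the viscous form analyzed in \cite{MS}. The parameter $\beta$ penalizes the difference between the nonlocal damage $\varphi$ and the local damage $d$, so large values of $\beta$ are of particular interest. For $\beta\to\infty$ the system formally becomes the heat equation.

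Our starting point is the main theorem of Holtmannsp\"otter, R\"osch and Vexler \cite[Thm.~4.6]{HRV}, where $\nu$ is called $\alpha_l$. It treats the unconstrained problem and the dG(0)cG(1) method, and bounds the error in the control by $C\nu^{-1}(\tau+h^2)$ times norms of derivatives of states and adjoint states. The time derivatives are shown to exist if $\varphi_d,d_d\in H^1(I;L^2(\Omega))$. The spatial norms are finite only if $d_0$ and the time averages of $d_d$ lie in $H^2(\Omega)$, because the ODE does not smooth in space. This excludes, for example, a sharply bounded damage zone. The proof also contains the factors $\beta$ and $\beta/\delta$.

For the same method we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:intro}
\nI{\ovl-\lth}\le C\Big(\frac{\kappa\,\tau}{\sqrt\nu\,\delta}+\frac{h^2}{\nu\alpha}\Big)\cD+\frac{\kappa}{\sqrt\nu\,\beta}\nI{\varphi_d-P_\tau\varphi_d},
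\qquad \kappa=(\nu+\beta^{-2})^{-1/2}.
\end{equation}
Here $P_\tau$ is the $L^2$-projection in time, $\cD$ contains only $L^2$-norms of the data, and $C$ does not depend on $\alpha,\beta,\delta,\nu,T$. As in \cite{HRV}, the domain is a convex polytope and the spatial mesh is quasi-uniform. Since $\kappa\le\min\{\nu^{-1/2},\beta\}$, the order $\tau+h^2$ holds uniformly in $\beta$ as soon as $\varphi_d\in H^1(I;L^2(\Omega))$. The estimate allows constraints $l(t)\in\mathcal C$ with a closed convex set $\mathcal C\ni0$, treated by variational discretization. We complement it in four ways.
\begin{itemize}
\item A modified scheme satisfies \eqref{eq:intro} without the last term, for all square integrable data and every closed convex $\Uad\ni0$. Without constraints, the modification is an explicit postprocessing step.
\item Without constraints and for $\varphi_d,d_d\in H^r(I;L^2(\Omega))$, the modified dG($r$) method with $M$ graded steps has the order $M^{-r-1}+h^2$, uniformly in $\beta$ (Theorem~\ref{thm:high}).
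\item For dG(0), bounded data and box constraints, the error is also estimated in $L^\infty(I;L^2(\Omega))$ and $L^\infty(I\times\Omega)$, with a logarithmic factor that stays bounded for fixed $\beta$. In the second norm, the spatial order is that of the Poisson problem with bounded right-hand side (Theorem~\ref{thm:max}).
\item In an explicit range of parameters, each of the three terms in \eqref{eq:intro} is attained up to a constant (Theorem~\ref{thm:lower}).
\end{itemize}

We turn to the related literature. The analysis of \cite{HRV} was carried over to a nonsmooth ODE in \cite{HR} and to the uncontrolled quasilinear model in \cite{Hol}. We are not aware of a later improvement for \eqref{eq:ocp} itself. For the heat equation, the corresponding estimates are due to Meidner and Vexler \cite{MV}, and graded time grids are used for parabolic control in \cite{SV}. The influence of the Tikhonov parameter on quasi-best approximation is studied in \cite{GKVW}, and parameter-robust estimates for poroelastic control problems are given in \cite{Lee}.

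Several of our tools are classical. Optimal controls are compared by the argument of Hinze \cite{Hin}. The formulation through elliptic solution operators, the contour integrals and the temporal projection come from the theory of parabolic equations, see \cite{EJT,Tho}. The probabilistic treatment of the implicit Euler method follows \cite{Chu,BP}. In contrast to \cite{HRV}, we never approximate $d$ or its adjoint variable in space. The spatial mesh enters only through the error of the elliptic solution operator, and the initial value only through its effect on the reduced gradient.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:state} contains estimates for the solution operators of the state equation, and Section~\ref{sec:control} applies them to the control problem. The examples giving the lower bounds are in Section~\ref{sec:examples}.

\section{Mathematical preliminaries}\label{sec:prelim}
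Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex polytope, and let $\alpha,\beta,\delta,\nu,T>0$. We write $H=L^2(\Omega)$ and $\cH=L^2(I;H)$. The symbols $(\cdot,\cdot)$ and $\Vert\cdot\Vert$ refer to $H$, while $(\cdot,\cdot)_I$ and $\nI{\cdot}$ refer to $\cH$ or a product of copies of $\cH$. For $p\in\{2,\infty\}$, $\Vert\cdot\Vert_p$ is the norm of $L^p(\Omega)$ or the induced operator norm, and $\Vert v\Vert_{\infty,p}=\operatorname{ess\,sup}_t\Vert v(t)\Vert_p$. Operators on $H$ act on $\cH$ pointwise in time.

The standing assumptions are that $d_0\in H$, that $y_d=(\varphi_d,d_d)\in\cH^2$, and that $\Uad\subset\cH$ is closed and convex with $0\in\Uad$. Let $A=-\alpha\Delta$ with homogeneous Dirichlet conditions, and let $\lambda_1$ be its smallest eigenvalue. We set
\begin{gather*}
\eps=\beta^{-1},\qquad \mu=(\lambda_1^{-1}+\eps)^{-1},\qquad \kappa=(\nu+\eps^2)^{-1/2},\\
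T_*=\min\{T,\delta/\mu\},\qquad \cD=\nI{y_d}+T_*^{1/2}\Vert d_0\Vert .
\end{gather*}

In space we use a shape regular, quasi-uniform simplicial mesh of size $h$. Let $X_h$ consist of the continuous piecewise linear functions, and let $V_h=X_h\cap H^1_0(\Omega)$. The $L^2$-projections onto these spaces are $P_h^X$ and $P_h^V$. In time we use an arbitrary grid $0=t_0<\dots<t_M=T$, with $I_m=(t_{m-1},t_m]$, $\tau_m=|I_m|$ and $\tau=\max_m\tau_m$. Fix $r\ge0$. The spaces $X_\tau$, $X_{\tau h}$ and $V_{\tau h}$ consist of the functions that are polynomials of degree at most $r$ on each $I_m$, with values in $H$, $X_h$ and $V_h$, respectively. Let $P_\tau$ be the orthogonal projection of $\cH$ onto $X_\tau$, and let $Q_\tau=1-P_\tau$.

With the one-sided limits $v_m^\pm$ at $t_m$ and $[v]_m=v_m^+-v_m^-$, define
\begin{equation}\label{eq:b}
\begin{aligned}
b(u,v)&=\sum_{m=1}^M\int_{I_m}(\partial_tu,v)\,dt+\sum_{m=1}^{M-1}([u]_m,v_m^+)+(u_0^+,v_0^+)\\
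&=-\sum_{m=1}^M\int_{I_m}(u,\partial_tv)\,dt-\sum_{m=1}^{M-1}(u_m^-,[v]_m)+(u_M^-,v_M^-).
\end{aligned}
\end{equation}
Adding the two expressions shows $b(v,v)\ge0$. The discrete state $(\varphi_{\tau h},d_{\tau h})\in V_{\tau h}\times X_{\tau h}$ solves
\begin{equation}\label{eq:scheme}
\begin{aligned}
\alpha(\nabla\varphi_{\tau h},\nabla\psi)_I+\beta(\varphi_{\tau h}-d_{\tau h},\psi)_I&=(l,\psi)_I&&\forall\psi\in V_{\tau h},\\
b(d_{\tau h},v)+\tfrac\beta\delta(d_{\tau h}-\varphi_{\tau h},v)_I&=(d_0,v_0^+)&&\forall v\in X_{\tau h}.
\end{aligned}
\end{equation}
For $r=0$ this is the method of \cite{HRV}.

The constants $C,c>0$ depend only on $\Omega$, $r$ and the regularity constants of the spatial mesh. A constant $C'$ may also depend on $\alpha,\delta,\nu,T$. No constant depends on $\beta$, $h$, the time grid, $\Uad$ or the data.

Let $G=A^{-1}$, and define $G_hf\in V_h$ by $\alpha(\nabla G_hf,\nabla\psi)=(f,\psi)$ for all $\psi\in V_h$. Both operators are self-adjoint on $H$. With $\gamma_p=\Vert G-G_h\Vert_p$, standard elliptic finite element theory gives
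\begin{equation}\label{eq:G}
0\le G_h\le G\le\lambda_1^{-1},\qquad \gamma_2\le \frac{Ch^2}{\alpha},\qquad \Vert Gf\Vert_\infty+\Vert G_hf\Vert_\infty\le C'\Vert f\Vert .
\end{equation}
Moreover, there is a sector $\Sigma=\{\xi\ne0:|\arg\xi|\le\vartheta\}$, with $\pi/2<\vartheta<\pi$ independent of $h$ and $\alpha$, such that
\begin{equation}\label{eq:res}
\Vert(1+\xi G)^{-1}\Vert_p+\Vert(1+\xi G_h)^{-1}\Vert_p\le C,\qquad \xi\in\Sigma,\quad p\in\{2,\infty\}.
\end{equation}
For $p=2$ this follows from the spectral theorem. The case $p=\infty$ is needed only for Theorem~\ref{thm:max}. It rests on the result of Li \cite{Li} that, on quasi-uniform meshes, the discrete Laplacian satisfies
\[
\Vert e^{s\Delta_h}v\Vert_\infty+s\Vert\Delta_he^{s\Delta_h}v\Vert_\infty\le C\Vert v\Vert_\infty,\qquad s>0,\quad v\in V_h.
\]
The Dirichlet heat semigroup has the same property, by Gaussian bounds \cite[Ch.~6]{Ouh}. Hence both generators satisfy sectorial resolvent estimates. Now \eqref{eq:res} follows from $(1+\xi G_h)^{-1}=1-\xi(\xi-\alpha\Delta_h)^{-1}P_h^V$, from its continuous analogue, and from $\Vert P_h^V\Vert_\infty\le C$, see \cite{DDW}.

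The substitution $t\mapsto t/\delta$ reduces all problems to the case $\delta=1$. It divides $T,T_*,\tau$ by $\delta$, and it divides $\cD$ and the norm of $\cH$ by $\sqrt\delta$. \emph{From now on, theorems are stated for general $\delta$, while all other formulas, lemmas and proofs are written for $\delta=1$.}

\section{Numerical analysis of the state equation}\label{sec:state}
\subsection{The continuous problem}
We introduce the commuting self-adjoint operators
\[
E=G(1+\beta G)^{-1},\qquad K=\beta E,\qquad L=\beta(1-K)=(G+\eps)^{-1}.
\]
They satisfy
\begin{equation}\label{eq:alg}
\begin{gathered}
0\le K\le1,\qquad \mu\le L\le\beta,\\
K=GL=1-\eps L,\qquad E=G(1-K),\qquad LE=K(1-K).
\end{gathered}
\end{equation}
Since $E=(A+\beta)^{-1}$, the system \eqref{eq:state} is equivalent to
\[
\varphi=Kd+El,\qquad \partial_td+Ld=Kl,\qquad d(0)=d_0 .
\]
Put $d^0(t)=e^{-tL}d_0$ and $(\cR f)(t)=\int_0^te^{-(t-s)L}f(s)\,ds$. The state $y(l)=(\varphi,d)$ is then
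\begin{equation}\label{eq:S}
y(l)=Sl+y^0,\qquad Sl=(El+K^2\cR l,\,K\cR l),\qquad y^0=(Kd^0,d^0),
\end{equation}
and the adjoint of $S\colon\cH\to\cH^2$ is
\begin{equation}\label{eq:Sstar}
S^*(f,g)=Ef+K\cR^*(Kf+g).
\end{equation}
Replacing $G$ by $G_h$, with the same $d_0$, defines $E_h,K_h,L_h,\cR_h,S_h,d_h^0,y_h^0$ and $y_h(l)$. The operators $E_h,K_h,L_h$ act on all of $H$ and satisfy \eqref{eq:alg} with $G_h$ for $G$. Lemmas~\ref{lem:reg} and~\ref{lem:dG} hold for $L_h$ as well, with the same proofs.

The weighted norms in the next lemma are needed only for graded grids. For $f\in H^k(I;H)$ let
\[
\nw{f}{k}=\sum_{i=0}^k\nI{\omega^i\partial_t^if},\qquad \omega(t)=t(T-t).
\]

\begin{lemma}\label{lem:reg}
Let $f\in\cH$ and let $u=\cR f$ or $u=\cR^*f$. Then
\begin{equation}\label{eq:maxreg}
\nI{\partial_tu}^2+\nI{Lu}^2\le\nI f^2,\qquad \nI{d^0}\le T_*^{1/2}\Vert d_0\Vert .
\end{equation}
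If $f\in H^k(I;H)$ with $0\le k\le r$, then
\begin{equation}\label{eq:weighted}
\nw{\partial_tu}{k}+\nw{u}{k+1}\le C'\nw fk,\qquad \nw{d^0}{k+1}\le C'\Vert d_0\Vert .
\end{equation}
\end{lemma}
\begin{proof}
By time reversal it suffices to consider $u=\cR f$. Squaring $\partial_tu+Lu=f$ produces the mixed term $(Lu(T),u(T))\ge0$. Together with $\Vert d^0(t)\Vert\le e^{-\mu t}\Vert d_0\Vert$ this gives \eqref{eq:maxreg}.

If $f\in H^k(I;H)$, then $u\in H^{k+1}(I;H)$ because $L$ is bounded. For $1\le i\le k$, the function $w=\omega^i\partial_t^iu$ vanishes at $0$ and satisfies $\partial_tw+Lw=\omega^i\partial_t^if+i\omega'\omega^{i-1}\partial_t^iu$. Applying \eqref{eq:maxreg} to $w$ yields
\[
\nI{\omega^i\partial_t^{i+1}u}\le\nI{\omega^i\partial_t^if}+2iT\nI{\omega^{i-1}\partial_t^iu}.
\]
Induction bounds $\nw{\partial_tu}{k}$, and $\nw u{k+1}\le T\nI f+T^2\nw{\partial_tu}k$. The bound for $d^0$ follows from $\Vert(tL)^ie^{-tL}\Vert_2\le C$.
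\end{proof}

\subsection{Semidiscretization in time}
The dG($r$) approximation $u_\tau\in X_\tau$ of the problem $\partial_tu+Lu=f$, $u(0)=u_0$, is defined by
\begin{equation}\label{eq:dG}
b(u_\tau,v)+(Lu_\tau,v)_I=(f,v)_I+(u_0,v_0^+)\qquad\forall v\in X_\tau .
\end{equation}
It exists and is unique by the Lax--Milgram lemma. By uniqueness, the map $(f,u_0)\mapsto u_\tau$ commutes with functions of $L$. For $u_0=0$ we write $u_\tau=\cR_\tau f$, so that $\cR_\tau=P_\tau\cR_\tau P_\tau$. By \eqref{eq:b}, $\cR_\tau^*f$ is the dG($r$) approximation of $\cR^*f$ in reversed time. The following lemma therefore applies to it as well.

\begin{lemma}\label{lem:dG}
We have $\nI{L\cR_\tau f}\le\nI f$. For any integers $1\le k_m\le r+1$ with $u\in H^{k_m}(I_m;H)$,
\begin{equation}\label{eq:dGerr}
\nI{u-u_\tau}^2\le C\sum_{m=1}^M\tau_m^{2k_m}\Vert\partial_t^{k_m}u\Vert_{L^2(I_m;H)}^2 .
\end{equation}
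In particular, $\nI{u-u_\tau}\le C\tau\nI{\partial_tu}$.
\end{lemma}
\begin{proof}
For the first claim, test \eqref{eq:dG} with $Lu_\tau$ and use $b(u_\tau,Lu_\tau)=b(L^{1/2}u_\tau,L^{1/2}u_\tau)\ge0$.

Let $\pi_\tau u\in X_\tau$ agree with $u$ at $t_1,\dots,t_M$ and have the same moments as $u$ up to degree $r-1$ on each $I_m$. This projection satisfies \eqref{eq:dGerr} in place of $u_\tau$, see \cite[Ch.~12]{Tho}. The second form of \eqref{eq:b} gives $b(u-\pi_\tau u,v)=0$ for $v\in X_\tau$. Since $u$ also satisfies \eqref{eq:dG}, we obtain $\pi_\tau u-u_\tau=L\cR_\tau(\pi_\tau u-u)$. Hence $\nI{u-u_\tau}\le2\nI{u-\pi_\tau u}$.
\end{proof}

\subsection{Discretization in space}
Let $\cR_{\tau h}$ be the operator $\cR_\tau$ belonging to $L_h$, and let $d^0_{\tau h}$ be the dG($r$) approximation of $d_h^0$. Inserting $E_h,K_h,\cR_{\tau h},d^0_{\tau h}$ into \eqref{eq:S} defines
\[
\ty(l)=\tS l+\ty^0 .
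\]
Only one term of $\ty(l)$ is not discrete in time:
\begin{equation}\label{eq:split}
\ty(l)=\ty(P_\tau l)+(E_hQ_\tau l,0),\qquad \ty(P_\tau l)\in X_\tau^2 .
\end{equation}

\begin{lemma}\label{lem:reduce}
The scheme \eqref{eq:scheme} has the unique solution
\[
(\varphi_{\tau h},d_{\tau h})=\ty(P_\tau l)-\big(0,(1-P_h^X)d^0_{\tau h}\big).
\]
\end{lemma}
\begin{proof}
The first equation of \eqref{eq:scheme} says $\varphi_{\tau h}=K_hd_{\tau h}+E_hP_\tau l$. The second then becomes \eqref{eq:dG} for $L_h$, $f=K_hl$ and $u_0=d_0$, with $X_{\tau h}$ as trial and test space. Since $P_h^XG_h=G_h=G_hP_h^X$, the projection $P_h^X$ commutes with $L_h$, and $P_h^XK_h=K_h=K_hP_h^X$. Thus $d_{\tau h}=P_h^Xd^0_{\tau h}+K_h\cR_{\tau h}l$, and the formula follows.
\end{proof}

\begin{lemma}\label{lem:S}
For every $l\in\cH$,
\[
\nI{(S-S_h)l}\le C\gamma_2\nI l,\qquad \nI{(S_h-\tS)l}\le C\tau\nI{K_hl}.
\]
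\end{lemma}
\begin{proof}
The second estimate follows from Lemma~\ref{lem:dG} and \eqref{eq:maxreg}. For the first, let $(\varphi,d)=Sl$. Then $\varphi=d+\eps\partial_td$ and $\varphi=G(l-\partial_td)$, and $S_hl$ satisfies the same identities with $G_h$. The difference $(e_\varphi,e_d)=(S-S_h)l$ therefore solves
\[
e_\varphi+G_h\partial_te_d=(G-G_h)(l-\partial_td),\qquad e_\varphi=e_d+\eps\partial_te_d,\qquad e_d(0)=0 .
\]
We test the first equation with $e_\varphi$. Since
\[
(G_h\partial_te_d,e_\varphi)_I=\tfrac12\Vert G_h^{1/2}e_d(T)\Vert^2+\eps\nI{G_h^{1/2}\partial_te_d}^2\ge0
\]
and $\nI{\partial_td}\le\nI l$, we get $\nI{e_\varphi}\le2\gamma_2\nI l$. Testing the second equation with $e_d$ gives $\nI{e_d}\le\nI{e_\varphi}$.
\end{proof}

To handle a nonsmooth initial value we compare the two semigroups. Let $F_k(s)=K^kL^{-1}e^{-sL}$, and define $F_{k,h}(s)$ in the same way from $K_h$ and $L_h$.

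\begin{lemma}\label{lem:semigroup}
For $s\ge0$ and $p\in\{2,\infty\}$ we have $\Vert K\Vert_p+\Vert K_h\Vert_p\le C$ and
\begin{align}
\Vert L^ke^{-sL}\Vert_p+\Vert L_h^ke^{-sL_h}\Vert_p&\le C(s+\eps)^{-k},&&0\le k\le2,\label{eq:sg1}\\
\Vert K^ke^{-sL}-K_h^ke^{-sL_h}\Vert_p&\le C\gamma_p(s+\eps)^{-1},&&0\le k\le2,\label{eq:sg2}\\
\Vert F_k(s)-F_{k,h}(s)\Vert_2&\le C\gamma_2(1+\mu s)^{-1},&&0\le k\le3.\label{eq:sg3}
\end{align}
\end{lemma}
\begin{proof}
By continuity we may assume $s>0$. From $1-K=(1+\beta G)^{-1}$ and \eqref{eq:res} we get $\Vert K\Vert_p\le C$ and $\Vert L\Vert_p\le C/\eps$. If $\xi\in\Sigma$, then $\xi'=(\xi^{-1}+\eps)^{-1}\in\Sigma$ and $L(\xi+L)^{-1}=(1+\eps\xi)^{-1}(1+\xi'G)^{-1}$. Consequently
\[
\Vert L(\xi+L)^{-1}\Vert_p\le\frac{C}{1+\eps|\xi|},\qquad \Vert(\xi+L)^{-1}\Vert_p\le\frac C{|\xi|}.
\]
The same bounds hold with the index $h$. The identity $L^{-1}-L_h^{-1}=G-G_h$ gives $L_h-L=L_h(G-G_h)L$. It follows that
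\begin{equation}\label{eq:resdiff}
\Vert(\xi+L)^{-1}-(\xi+L_h)^{-1}\Vert_p\le\frac{C\gamma_p}{(1+\eps|\xi|)^2},\qquad \Vert K-K_h\Vert_p\le\frac{C\gamma_p}{\eps}.
\end{equation}

Let $\Gamma=\{s^{-1}+\rho e^{\pm i\vartheta}:\rho\ge0\}\subset\Sigma$, oriented upwards. On $\Gamma$ we have $|\xi|\ge c(s^{-1}+\rho)$ and $|e^{s\xi}|\le Ce^{-cs\rho}$. For every polynomial $g$,
\begin{equation}\label{eq:contour}
g(-L)e^{-sL}=\frac1{2\pi i}\int_\Gamma g(\xi)e^{s\xi}(\xi+L)^{-1}\,d\xi .
\end{equation}
The choice $g(\xi)=\xi^k$ gives $\Vert L^ke^{-sL}\Vert_p\le Cs^{-k}$. Combined with $\Vert L\Vert_p\le C/\eps$, this proves \eqref{eq:sg1}.

Next take $g(\xi)=(1+\eps\xi)^k$, so that $g(-L)=K^k$. By \eqref{eq:resdiff}, the left side of \eqref{eq:sg2} is at most $C\gamma_p\int_0^\infty e^{-cs\rho}d\rho\le C\gamma_p/s$. For $k=0$ it is also at most $C\gamma_p\int_0^\infty(1+\eps\rho)^{-2}d\rho= C\gamma_p/\eps$. The bound for $K-K_h$ extends the latter estimate to $k=1,2$. This proves \eqref{eq:sg2}.

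For $g(\xi)=1/\xi$, the right side of \eqref{eq:contour} equals $L^{-1}-F_0(s)$, because of the residue at $0$. Hence \eqref{eq:resdiff} yields $\Vert F_0(s)-F_{0,h}(s)\Vert_2\le C\gamma_2$. On the other hand,
\[
F_0(s)-F_{0,h}(s)=(G-G_h)e^{-sL}+L_h^{-1}(e^{-sL}-e^{-sL_h})
\]
has norm at most $\gamma_2e^{-\mu s}+C\gamma_2/(\mu s)$. This proves \eqref{eq:sg3} for $k=0$. The other cases follow from $F_{k+1}(s)=F_k(s)-\eps K^ke^{-sL}$, from \eqref{eq:sg2} and from $\mu\le\beta$.
\end{proof}

The contribution of $d_0$ to the reduced gradient is $S^*y^0$. It is approximated with full order.

\begin{lemma}\label{lem:free}
For every $d_0\in H$ we have $\nI{S^*y^0-S_h^*y_h^0}\le C\gamma_2T_*^{1/2}\Vert d_0\Vert$.
\end{lemma}
\begin{proof}
Direct integration gives $(\cR^*d^0)(t)=\frac12L^{-1}(e^{-tL}-e^{-(2T-t)L})d_0$. Moreover $EK=L^{-1}(K^2-K^3)$. Thus \eqref{eq:Sstar} yields
\[
(S^*y^0)(t)=\Big[(F_2-F_3)(t)+\tfrac12(F_1+F_3)(t)-\tfrac12(F_1+F_3)(2T-t)\Big]d_0 ,
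\]
and likewise with the index $h$. Since $2T-t\ge t$, \eqref{eq:sg3} bounds the difference at time $t$ by $C\gamma_2(1+\mu t)^{-1}\Vert d_0\Vert$. Finally, $\int_0^T(1+\mu t)^{-2}dt\le T_*$.
\end{proof}

The section ends with estimates that are pointwise in time. Put
\begin{equation}\label{eq:eta}
\eta_p=\tau+h^2+\gamma_p,\qquad \Lambda_p=\ln\big(2+\min\{\beta,\eta_p^{-1}\}\big).
\end{equation}

\begin{lemma}\label{lem:pointwise}
Let $r=0$ and $p\in\{2,\infty\}$.
\begin{enumerate}
\item[(i)] If $u$ is one of $\cR f,\cR^*f,\cR_{\tau h}f,\cR_{\tau h}^*f$, then $\Vert u\Vert_{\infty,p}\le C\int_I\Vert f\Vert_p\,dt$.
\item[(ii)] With respect to $\Vert\cdot\Vert_{\infty,p}$, the operators $S,S^*,\tS,\tS^*$ have norm at most $C'$, and $S-\tS$ and $S^*-\tS^*$ have norm at most $C'\eta_p\Lambda_p$.
\item[(iii)] $\Vert\tS^*(y^0-\ty^0)\Vert_{\infty,p}\le C'\eta_p\Lambda_p\Vert d_0\Vert_p$.
\end{enumerate}
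\end{lemma}
\begin{proof}
For $r=0$, \eqref{eq:dG} is the implicit Euler method. Hence $(\cR_{\tau h}f)(t)=\int_I\Phi(t,s)f(s)\,ds$, where
\[
\Phi(t,s)=\prod_{i=n}^m(1+\tau_iL_h)^{-1}\qquad\text{for }s\in I_n,\ t\in I_m,\ n\le m,
\]
and $\Phi(t,s)=0$ for $n>m$. The adjoint has the kernel $\Phi(s,t)$, and $d^0_{\tau h}(t)=\Phi(t,0^+)d_0$.

Let $n\le m$ and $U(x)=e^{-xL_h}$. Let $Z$ be a sum of independent exponential random variables with means $\tau_n,\dots,\tau_m$. Then $\Phi(t,s)$ is the expectation of $U(Z)$. So $\Vert\Phi(t,s)\Vert_p\le C$ by \eqref{eq:sg1}, and (i) follows.

The variable $Z$ has mean $\sigma=t_m-t_{n-1}$ and variance $\sum_{i=n}^m\tau_i^2\le\tau\sigma$. For all $x\ge0$,
\[
\Vert U(x)-U(\sigma)-(x-\sigma)U'(\sigma)\Vert_p\le C\frac{(x-\sigma)^2}{(\sigma+\eps)^2}.
\]
If $|x-\sigma|\le(\sigma+\eps)/2$, this is Taylor's formula with \eqref{eq:sg1} for $k=2$. Otherwise one bounds the three terms separately by \eqref{eq:sg1} for $k=0,1$. Taking expectations gives $\Vert\Phi(t,s)-U(\sigma)\Vert_p\le C\tau/(\sigma+\eps)$.

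For $s\le t$ we have $0\le\sigma-(t-s)\le2\tau$, so $\Vert U(\sigma)-U(t-s)\Vert_p\le C\tau/(t-s+\eps)$. Together with \eqref{eq:sg2} and the boundedness of both kernels, we find for $0\le k\le2$ that
\begin{equation}\label{eq:kernel}
\Vert K^ke^{-(t-s)L}-K_h^k\Phi(t,s)\Vert_p\le\frac{C\eta_p}{t-s+\eps+\eta_p},\qquad s\le t .
\end{equation}
The integral of the right side in either variable is at most $C'\eta_p\Lambda_p$. For $s>t$ the kernel $\Phi(t,s)$ is bounded, and it vanishes unless $s-t\le\tau$. Furthermore, \eqref{eq:resdiff}, \eqref{eq:G} and $E=\eps K=G(1-K)$ give
\begin{equation}\label{eq:E}
\Vert E-E_h\Vert_p\le C\gamma_p,\qquad \Vert E\Vert_p+\Vert E_h\Vert_p\le C'(1+\beta)^{-1}.
\end{equation}
In view of \eqref{eq:S} and \eqref{eq:Sstar}, this proves (ii).

By \eqref{eq:kernel}, $\Vert(y^0-\ty^0)(t)\Vert_p\le C\eta_p(t+\eps+\eta_p)^{-1}\Vert d_0\Vert_p$. When $\tS^*$ is applied, the term with $E_h$ is bounded by $C'\eta_p\Vert d_0\Vert_p$, because $\Vert E_h\Vert_p\le C'\eps$. The term with $\cR_{\tau h}^*$ is bounded by (i). This proves (iii).
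\end{proof}

\section{Error estimates for the optimal control problem}\label{sec:control}
\subsection{The control problem on the different levels of discretization}
We minimize over $\Uad$ the four strongly convex functionals
\begin{align*}
j(l)&=J(y(l),l),& j_h(l)&=J(y_h(l),l),\\
j_{\tau h}(l)&=J(\ty(P_\tau l),l),& \tj(l)&=J(\ty(l),l).
\end{align*}
Their unique minimizers are denoted by $\ovl$, $\lh$, $\lth$ and $\tl$, respectively.

The function $(1-P_h^X)d^0_{\tau h}$ in Lemma~\ref{lem:reduce} is independent of $l$ and orthogonal to $d_{\tau h}$. Thus $j_{\tau h}(l)$ and $J(\varphi_{\tau h},d_{\tau h},l)$ differ by a constant, and $\lth$ is the optimal control of the variational discretization based on \eqref{eq:scheme}. If $\Uad=\cH$, the optimality condition and \eqref{eq:Sstar} show $\lth\in V_{\tau h}$. For $r=0$ it is then the discrete control of \cite{HRV}.

We call $\tl$ the \emph{modified} discrete control. By \eqref{eq:split}, the modification keeps $d_{\tau h}$ and computes $\varphi(t)$ from the elliptic finite element equation with $l(t)$ instead of $(P_\tau l)(t)$. To compare the two controls we use the condition
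\begin{equation}\label{eq:inv}
P_\tau\Uad\subset\Uad .
\end{equation}
It holds for every $r$ if $\Uad=\cH$. For $r=0$ it holds if $\Uad=\{l:l(t)\in\mathcal C\text{ a.e.}\}$ with a closed convex set $\mathcal C\subset H$.

\begin{lemma}\label{lem:osc}
If \eqref{eq:inv} holds, then $\lth\in X_\tau$ and
\[
\nI{\tl-\lth}\le\frac{\kappa}{\sqrt\nu\,\beta}\nI{Q_\tau\varphi_d}.
\]
If $\Uad=\cH$, then $\tl=\lth+(\nu+E_h^2)^{-1}E_hQ_\tau\varphi_d$.
\end{lemma}
\begin{proof}
The identity $j_{\tau h}(l)=j_{\tau h}(P_\tau l)+\frac\nu2\nI{Q_\tau l}^2$ shows $Q_\tau\lth=0$. Let $W=(\nu+E_h^2)^{1/2}$ and $w=W^{-1}E_hQ_\tau\varphi_d$. The orthogonal decomposition \eqref{eq:split} gives
\begin{equation}\label{eq:jsplit}
\tj(l)=j_{\tau h}(P_\tau l)+\tfrac12\nI{WQ_\tau l-w}^2-\tfrac12\nI w^2 .
\end{equation}
By strong convexity and because $P_\tau\tl$ is admissible,
\begin{align*}
\tfrac\nu2\nI{\lth-\tl}^2&\le\tj(\lth)-\tj(\tl)\\
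&\le j_{\tau h}(\lth)-j_{\tau h}(P_\tau\tl)+\tfrac12\nI w^2\le\tfrac12\nI w^2 .
\end{align*}
Since $0\le E_h\le\eps$, we have $\nI w\le\eps\kappa\nI{Q_\tau\varphi_d}$. Without constraints, \eqref{eq:jsplit} can be minimized separately in $P_\tau l$ and $Q_\tau l$, which gives the last formula.
\end{proof}

The gradient of $j$ is $\nu l+z(l)$, with the adjoint state $z(l)=S^*(y(l)-y_d)$. We define $z_h(l)$ and $\tz(l)$ in the same way for $j_h$ and $\tj$. Label any two of the three functionals $j,j_h,\tj$ by $1$ and $2$, and let $e=l_1-l_2$ be the difference of their minimizers. Adding the two variational inequalities, as in \cite{Hin}, gives
\begin{equation}\label{eq:compare}
\nu\nI e^2+\nI{S_2e}^2\le(z_2(l_1)-z_1(l_1),e)_I .
\end{equation}
Finally, $j(\ovl)\le j(0)$ and \eqref{eq:maxreg} imply
\begin{equation}\label{eq:apriori}
\sqrt\nu\,\nI{\ovl}+\nI{S\ovl}+\nI{y(\ovl)-y_d}\le C\cD ,
\end{equation}
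and the same bound holds for $\lh$, $S_h$ and $y_h$.

\subsection{A priori error estimates for the optimal control}
We estimate the spatial error first and the temporal error second.

\begin{lemma}\label{lem:space}
We have $\nI{\ovl-\lh}\le C\gamma_2\cD/\nu$.
\end{lemma}
\begin{proof}
Let $e=\ovl-\lh$. The right side of \eqref{eq:compare} equals
\[
((S_h-S)\ovl,S_he)_I+(S\ovl-y_d,(S_h-S)e)_I+(S_h^*y_h^0-S^*y^0,e)_I .
\]
Lemmas~\ref{lem:S} and~\ref{lem:free} and \eqref{eq:apriori} therefore give
\[
\nu\nI e^2+\nI{S_he}^2\le C\gamma_2\nu^{-1/2}\cD\,\big(\nI{S_he}+\sqrt\nu\,\nI e\big),
\]
which implies the claim.
\end{proof}

For the temporal error, write $y_h(\lh)=(\overline\varphi_h,\overline d_h)$ and define
\begin{equation}\label{eq:ui}
\begin{gathered}
f=K_h(\overline\varphi_h-\varphi_d)+\overline d_h-d_d,\\
u_1=\cR_hK_h\lh,\qquad u_2=L_h^{-1}d_h^0,\qquad u_3=\cR_h^*f .
\end{gathered}
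\end{equation}
The dG($r$) approximations of these functions are $u_{1,\tau}=\cR_{\tau h}K_h\lh$, $u_{2,\tau}=L_h^{-1}d^0_{\tau h}$ and $u_{3,\tau}=\cR_{\tau h}^*f$.

\begin{lemma}\label{lem:time}
We have
\[
\sqrt\nu\,\nI{\lh-\tl}\le C\big(\nI{u_1-u_{1,\tau}}+\kappa\nI{u_2-u_{2,\tau}}+\kappa\nI{u_3-u_{3,\tau}}\big).
\]
The right side is at most $C\kappa\tau\cD$.
\end{lemma}
\begin{proof}
Let $v\in\cH$, and let $w=(w_1,w_2)$ be either $S_hv$ or $\tS v$. Then \eqref{eq:S} shows $K_hv=\beta(w_1-K_hw_2)$. We also have $\nI{K_hv}\le\nI v$ and $\min\{\nu^{-1/2},\beta\}\le\sqrt2\kappa$. Hence
\begin{equation}\label{eq:K}
\nI{K_hv}\le C\kappa\big(\sqrt\nu\,\nI v+\nI w\big).
\end{equation}
Moreover, $L_hE_h=(1-K_h)K_h$ and Lemma~\ref{lem:dG} give
\begin{equation}\label{eq:LS}
\nI{L_h\tS v}\le3\nI{K_hv}.
\end{equation}
For $e=\lh-\tl$, the right side of \eqref{eq:compare} is
\begin{multline*}
(\ty(\lh)-y_h(\lh),\tS e)_I+(y_h(\lh)-y_d,(\tS-S_h)e)_I\\
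=((\tS-S_h)\lh,\tS e)_I+(L_h^{-1}(\ty^0-y_h^0),L_h\tS e)_I+(u_{3,\tau}-u_3,K_he)_I .
\end{multline*}
The first factors of the first two products have norm at most $\sqrt2\nI{u_1-u_{1,\tau}}$ and $\sqrt2\nI{u_2-u_{2,\tau}}$. By \eqref{eq:K} and \eqref{eq:LS}, both $\nI{L_h\tS e}$ and $\nI{K_he}$ are at most $C\kappa(\sqrt\nu\nI e+\nI{\tS e})$. This proves the first claim.

From \eqref{eq:maxreg}, \eqref{eq:apriori} and \eqref{eq:K} we obtain
\[
\nI{\partial_tu_1}\le\nI{K_h\lh}\le C\kappa\cD,\qquad \nI{\partial_tu_2}=\nI{d_h^0}\le\cD,\qquad \nI{\partial_tu_3}\le\nI f\le C\cD .
\]
Lemma~\ref{lem:dG} now gives the second claim.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $d_0\in L^2(\Omega)$ and $\varphi_d,d_d\in L^2(I\times\Omega)$, and let $\Uad\ni0$ be closed and convex. Then, for every $r\ge0$ and every time grid,
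\begin{equation}\label{eq:main1}
\nI{\ovl-\tl}\le C\Big(\frac{\kappa\,\tau}{\sqrt\nu\,\delta}+\frac{h^2}{\nu\alpha}\Big)\cD .
\end{equation}
If \eqref{eq:inv} holds, then the unmodified discrete control satisfies
\begin{equation}\label{eq:main2}
\nI{\ovl-\lth}\le C\Big(\frac{\kappa\,\tau}{\sqrt\nu\,\delta}+\frac{h^2}{\nu\alpha}\Big)\cD+\frac{\kappa}{\sqrt\nu\,\beta}\nI{\varphi_d-P_\tau\varphi_d}.
\end{equation}
The constant depends only on $\Omega$, $r$ and the regularity constants of the spatial mesh.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:space} and~\ref{lem:time} and $\gamma_2\le Ch^2/\alpha$ give \eqref{eq:main1}. Adding the bound of Lemma~\ref{lem:osc} gives \eqref{eq:main2}.
\end{proof}

For desired states that are smooth in time, higher temporal orders are available. Grading the grid towards both ends of $I$ makes them uniform in $\beta$. No spatial regularity and no compatibility of the data is needed.

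\begin{theorem}\label{thm:high}
Let $\Uad=\cH$, $d_0\in H$ and $y_d\in H^r(I;H)^2$. Let $M$ be even, and let
\[
t_m=T-t_{M-m}=\frac T2\Big(\frac{2m}M\Big)^{r+1},\qquad 0\le m\le M/2 .
\]
Then, with $C'$ independent of $\beta$,
\[
\nI{\ovl-\tl}\le C'(M^{-r-1}+h^2)\big(\Vert d_0\Vert+\Vert y_d\Vert_{H^r(I;H)^2}\big).
\]
If also $\varphi_d\in H^{r+1}(I;H)$, the same bound holds for $\ovl-\lth$ after $C'M^{-r-1}\nI{\partial_t^{r+1}\varphi_d}$ is added to the right side.
\end{theorem}
\begin{proof}
Let $\cD'=\Vert d_0\Vert+\Vert y_d\Vert_{H^r(I;H)^2}$. With the notation \eqref{eq:ui}, the state equation and the optimality condition $\nu\lh+z_h(\lh)=0$ give $\overline d_h=d_h^0+u_1$ and
\begin{align*}
\lh&=(\nu+E_h^2)^{-1}\big(E_h\varphi_d-E_hK_h\overline d_h-K_hu_3\big),\\
f&=(1+K_h^2)\overline d_h+K_hE_h\lh-K_h\varphi_d-d_d .
\end{align*}
The operators in these two formulas are independent of time and have norm at most $C'$. Suppose that $k<r$ and $\lh,f\in H^k(I;H)$. Then $\overline d_h,u_3\in H^{k+1}(I;H)$, hence $\lh,f\in H^{k+1}(I;H)$, and \eqref{eq:weighted} yields
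\[
\nw{\lh}{k+1}+\nw f{k+1}\le C'\big(\nw{\lh}k+\nw fk+\cD'\big).
\]
Starting from \eqref{eq:apriori}, we obtain $\nw{\lh}r+\nw fr\le C'\cD'$. Another application of \eqref{eq:weighted} gives $\nw{\partial_tu_i}r\le C'\cD'$ for $i=1,2,3$.

We have $\tau_1=\tau_M\le C'M^{-r-1}$. For $2\le m\le M/2$ we have $\tau_m\le C'M^{-1}(m/M)^r$, and therefore
\[
\tau_m^{r+1}\le C'M^{-r-1}\inf_{I_m}\omega^r .
\]
By symmetry this holds for all $2\le m\le M-1$. We apply \eqref{eq:dGerr} with $k_1=k_M=1$ and $k_m=r+1$ otherwise, and get $\nI{u_i-u_{i,\tau}}\le C'M^{-r-1}\cD'$. The first claim follows from Lemmas~\ref{lem:space} and~\ref{lem:time} and $\kappa\le\nu^{-1/2}$. The second follows from Lemma~\ref{lem:osc}, since $\kappa\le\beta$ and $\tau\le C'/M$.
\end{proof}

The last result of this section uses the quantities $\eta_p$ and $\Lambda_p$ from \eqref{eq:eta}.

\begin{theorem}\label{thm:max}
Let $r=0$, $p\in\{2,\infty\}$ and $\Uad=\{l\in\cH:l_a\le l\le l_b\text{ a.e.}\}$, with constants $-\infty\le l_a\le0\le l_b\le\infty$. Suppose that $\cD_p=\Vert d_0\Vert_p+\Vert\varphi_d\Vert_{\infty,p}+\Vert d_d\Vert_{\infty,p}$ is finite. Then, on every time grid and with $C'$ independent of $\beta$,
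\begin{align*}
\Vert\ovl-\tl\Vert_{\infty,p}&\le C'\eta_p\Lambda_p\cD_p,\\
\Vert\ovl-\lth\Vert_{\infty,p}&\le C'\eta_p\Lambda_p\cD_p+\frac{C'}{1+\beta}\Vert\varphi_d-P_\tau\varphi_d\Vert_{\infty,p}.
\end{align*}
\end{theorem}
\begin{proof}
The proof has three steps.

(1) \emph{Stability.} We claim that for $e,\zeta\in\cH$,
\begin{equation}\label{eq:stab}
\nu e^2\le-(\zeta+S^*Se)\,e\ \text{ a.e.}\quad\Longrightarrow\quad \Vert e\Vert_{\infty,p}\le C'\big(\Vert\zeta\Vert_{\infty,p}+\nI e\big),
\end{equation}
and that the same holds for $\tS$. By \eqref{eq:alg}, $S^*S=E^2+G\mathcal N$ with
\[
\mathcal N=(1-K)K^2(\cR+\cR^*)+(K+K^3)\cR^*L\cR .
\]
Lemma~\ref{lem:pointwise}(i) and \eqref{eq:maxreg} give $\Vert\mathcal Ne\Vert_{\infty,2}\le C'\nI e$. So \eqref{eq:G} gives $\Vert G\mathcal Ne\Vert_{\infty,\infty}\le C'\nI e$. Integrating the hypothesis over $\Omega$ and using $(E^2e(t),e(t))\ge0$ proves the claim for $p=2$. For $p=\infty$ we use
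\[
\nu|e|\le|\zeta|+|G\mathcal Ne|+|E^2e|,\qquad \Vert E^2e\Vert_{\infty,\infty}\le C'\Vert e\Vert_{\infty,2},
\]
together with the case $p=2$. The proof for $\tS$ is the same, with Lemma~\ref{lem:dG} in place of \eqref{eq:maxreg}.

(2) \emph{Consistency.} Let $\Pi$ be the projection of $\mathbb R$ onto $[l_a,l_b]$. It satisfies $\Pi0=0$ and
\begin{equation}\label{eq:firm}
(\Pi a_1-\Pi a_2)^2\le(a_1-a_2)(\Pi a_1-\Pi a_2).
\end{equation}
The optimality condition is $\ovl=\Pi(-z(\ovl)/\nu)$. Thus \eqref{eq:stab} applies with $e=\ovl$ and $\zeta=z(0)$. With Lemma~\ref{lem:pointwise}(ii), \eqref{eq:sg1} and \eqref{eq:apriori}, it shows $\Vert\ovl\Vert_{\infty,p}\le C'\cD_p$. Now
\[
z(\ovl)-\tz(\ovl)=(S^*-\tS^*)(y(\ovl)-y_d)+\tS^*(S-\tS)\ovl+\tS^*(y^0-\ty^0),
\]
and Lemma~\ref{lem:pointwise} yields $\Vert z(\ovl)-\tz(\ovl)\Vert_{\infty,p}\le C'\eta_p\Lambda_p\cD_p$.

(3) \emph{Conclusion.} The gradient of $j_{\tau h}$ at $\lth\in X_\tau$ is $\nu\lth+P_\tau\tz(\lth)$, and $Q_\tau\tz(\lth)=-E_hQ_\tau\varphi_d$. Both discrete controls therefore satisfy an equation of the form
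\[
l_\sigma=\Pi\big(-(\tz(l_\sigma)+g)/\nu\big),
\]
with $g=0$ for $l_\sigma=\tl$ and $g=E_hQ_\tau\varphi_d$ for $l_\sigma=\lth$. By \eqref{eq:firm}, the version of \eqref{eq:stab} for $\tS$ applies with $e=\ovl-l_\sigma$ and $\zeta=z(\ovl)-\tz(\ovl)-g$. We bound $\zeta$ by step (2) and \eqref{eq:E}. We bound $\nI e$ by Theorem~\ref{thm:main}, using $\kappa/\beta\le C'/(1+\beta)$. This proves both estimates.
\end{proof}

\begin{remark}
For $p=2$ we have $\eta_2\le C'(\tau+h^2)$, and $\Lambda_p\le\ln(2+\beta)$ is bounded for fixed $\beta$. The size of $\gamma_\infty$ is a purely elliptic question and depends on the angles of $\Omega$. On a rectangle, odd reflection and the Calder\'on--Zygmund inequality give $\Vert Gf\Vert_{W^{2,q}(\Omega)}\le C'q\Vert f\Vert_\infty$ for $2\le q<\infty$. For small $h$, Schatz \cite{Sch} proved on polygons that
\[
\Vert(G-G_h)f\Vert_\infty\le C|\ln h|\inf_{\chi\in V_h}\Vert Gf-\chi\Vert_\infty .
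\]
Nodal interpolation and the choice $q=|\ln h|$ then give $\eta_\infty\le C'(\tau+h^2|\ln h|^2)$ on rectangles. We do not claim that the logarithmic factors are optimal.
\end{remark}

\section{Examples}\label{sec:examples}
We close with analytical examples for the sharpness of Theorem~\ref{thm:main}. Let $\Uad=\cH$ and $d_0=0$, so that $\cD=\nI{y_d}$. Both discrete controls lie in $L^2(I;V_h)$. Moreover $\lth\in X_\tau$, and $\tl=\lth$ if $\varphi_d=0$. It therefore suffices to bound the distance in $\cH$ from $\ovl$ to these spaces from below.

\begin{theorem}\label{thm:lower}
Let $\Uad=\cH$, $d_0=0$ and $r\ge0$.
\begin{enumerate}
\item[(i)] If $h^2\le\alpha\min\{\sqrt\nu,T/\delta\}$, there is $y_d\ne0$, independent of the time grid, with
\[
\dist\big(\ovl,L^2(I;V_h)\big)\ge c\,\frac{h^2}{\nu\alpha}\,\cD .
\]
\item[(ii)] If $\sqrt\nu\,\lambda_1\le1$ and $\kappa\tau\le\delta$, there is $y_d=(0,d_d)\ne0$ with
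\[
\dist(\ovl,X_\tau)\ge c\,\frac{\kappa\,\tau}{\sqrt\nu\,\delta}\,\cD .
\]
\item[(iii)] If $\sqrt\nu\,\lambda_1\le1$, there is $y_d=(\varphi_d,0)\ne0$ with $P_\tau\varphi_d=0$ and
\[
\dist(\ovl,X_\tau)\ge c\,\frac{\kappa}{\sqrt\nu\,\beta}\nI{\varphi_d}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A control $v$ is optimal if and only if
\begin{equation}\label{eq:normal}
\nu v+S^*(Sv-y_d)=0 .
\end{equation}

(i) Rescale a fixed smooth bump function to a ball of radius $ch$ inside one cell, and let $\chi$ be its Laplacian. Then $\chi\perp V_h$ and $\Vert A\chi\Vert\le C\alpha h^{-2}\Vert\chi\Vert$. Put $v=(T-t)\chi$ and $w=(Av,-\partial_tv)$. Since $EAv=(1-K)v$, $KAv=Lv$ and $v(T)=0$,
\[
S^*w=(1-K)v+K\cR^*(Lv-\partial_tv)=v .
\]
By \eqref{eq:normal}, $v$ is optimal for $y_d=Sv+\nu w$. The assumption $h^2\le\alpha T$ gives $\nI w\le C\alpha h^{-2}\nI v$. Since $S_hv=0$, Lemma~\ref{lem:S} gives $\nI{Sv}\le Ch^2\alpha^{-1}\nI v$. With $h^2\le\alpha\sqrt\nu$ we conclude $\nI{y_d}\le C\nu\alpha h^{-2}\nI v$. As $v\perp L^2(I;V_h)$, this proves (i).

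For the other two parts we use one spatial mode. By Weyl's law, the ratios of consecutive eigenvalues of $A$ are bounded by a constant depending only on $\Omega$. If $\sqrt\nu\lambda_1\le1$, there is thus an eigenpair $(\lambda,\phi)$ with $1\le\sqrt\nu\lambda\le C$. On $\phi$, the operators $K,E,L$ act as the numbers $k,\eps k,\lambda k$, where $k=(1+\eps\lambda)^{-1}$. We have
\begin{equation}\label{eq:k}
c\kappa\sqrt\nu\le k\le C\kappa\sqrt\nu,\qquad \lambda k\le C\kappa,\qquad \eps k\le\sqrt\nu .
\end{equation}

(ii) Take the $(r+1)$-st derivative of a fixed smooth bump function, rescale it to a time interval $I_m$ of length $\tau$, and multiply it by $\phi$. Normalize the result $d$ by $\nI d=1$. Then $d$ and $\partial_td$ are orthogonal to $X_\tau$ and to each other. Moreover, $c\le\tau\nI{\partial_td}\le C$ and $\tau^2\nI{\partial_t^2d}\le C$. Define
\begin{align*}
v&=k^{-1}(\partial_td+\lambda kd),& \varphi&=d+\eps\partial_td,\\
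q&=-\nu k^{-1}v-\eps\varphi,& d_d&=d+k\varphi+\partial_tq-\lambda kq .
\end{align*}
All these functions vanish near $0$ and $T$. Hence $Sv=(\varphi,d)$ and $\cR^*(k\varphi+d-d_d)=q$. For $y_d=(0,d_d)$ it follows that $S^*(Sv-y_d)=\eps k\varphi+kq=-\nu v$, so $\ovl=v$.

Let $a=(\kappa\tau)^{-1}\ge1$. Then $\eps\le a\tau$, and \eqref{eq:k} gives $\lambda k\le C/\tau$ and $\nu k^{-2}\le Ca^2\tau^2$. Successively we find
\[
\nI\varphi+\tau\nI{\partial_t\varphi}\le Ca,\qquad \nI q+\tau\nI{\partial_tq}\le Ca^2\tau,\qquad \nI{d_d}\le Ca^2 .
\]
On the other hand, $\dist(v,X_\tau)=\nI v\ge k^{-1}\nI{\partial_td}\ge ca/\sqrt\nu$. This proves (ii).

(iii) Choose an orthonormal sequence $\varphi_{d,n}$ in $L^2(I)\phi$ that is orthogonal to $X_\tau$. Let $\ovl_n\in L^2(I)\phi$ be the optimal control for $y_d=(\varphi_{d,n},0)$. The optimal control depends linearly and continuously on $y_d$, so both sequences tend weakly to zero. The operators $\cR$ and $\cR^*$ are compact on $L^2(I)\phi$. Therefore \eqref{eq:normal} implies $(\nu+\eps^2k^2)\ovl_n-\eps k\varphi_{d,n}\to0$ in $\cH$. With \eqref{eq:k} we obtain
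\[
\lim_{n\to\infty}\dist(\ovl_n,X_\tau)=\frac{\eps k}{\nu+\eps^2k^2}\ge\frac{\eps k}{2\nu}\ge c\,\frac{\kappa}{\sqrt\nu\,\beta}.
\]
Any sufficiently large $n$ gives (iii).
\end{proof}

For fixed parameters with $\sqrt\nu\lambda_1\le1$, part (iii) shows that $\lth$ does not converge uniformly on the unit ball of square integrable data. By \eqref{eq:main1}, the modified control converges uniformly on this ball with order $\tau+h^2$, and by (i) and (ii) this order is exact.

\end{document}
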